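# A Short Completeness Proof for the Logic of Relative Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern axiomatized the Boolean combinations of statements "$\varphi$ is more likely than $\psi$", for propositional $\varphi$ and $\psi$, over partially preordered (possibly infinite or empty) sets of worlds. We give a short, self-contained proof that his axioms are sound and complete. A world of our model is a truth assignment paired with a set of other assignments that is not more likely than it. The order is given by set inclusion, and the verification rests on one exchange lemma. The same model gives the exact number of points per atom needed in Halpern's representation theorem for finite algebras, for orders that rank every nonempty set above the empty set.

## 1 INTRODUCTION

A likelihood preorder on worlds can be lifted to sets of worlds. In the finite case, a nonempty set $U$ counts as more likely than $V$ when each world of $V$ lies strictly below some world of $U$. Lewis [1973] studied the resulting connective $\gg$ for total preorders. The main theorem of [Halpern 1996] is a sound and complete axiomatization of $\gg$ for arbitrary preorders. Its central axiom is

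$$((\varphi_1\vee\varphi_2\gg\varphi_3)\wedge(\varphi_1\vee\varphi_3\gg\varphi_2))\Rightarrow(\varphi_1\gg\varphi_2\vee\varphi_3).$$

Completeness is the hard direction. A model may need several worlds with the same truth assignment, so one must decide which copies to make and how to order them. Halpern does this through a representation theorem, proved in the appendix of [Halpern 1997], that asks for $2^{n^n}$ copies of each of $n$ atoms. Related representation theorems first develop an auxiliary structure, such as a preorder on formulas [Kraus, Lehmann, and Magidor 1990] or a convex geometry [Danilov and Koshevoy 2005].

We show that the model can be written down directly. For each assignment $x$ that is considered possible, make a copy $(x,S)$ for *every* set $S$ of other assignments that is not more likely than $x$. Then put

$$(x,S)\succ(y,T)\quad\text{iff}\quad S\supseteq T\cup\{y\}.$$

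No axiom is needed to see that this is a strict partial order. To find a world above $(y,T)$, we add assignments to $T\cup\{y\}$ until the set becomes more likely than $y$. The central axiom says that the last assignment added, paired with the set to which it was added, is a world. The construction can be viewed as that of Danilov and Koshevoy with its closure and maximality requirements removed, which also removes the need for the theory behind them.

Section 2 gives the construction, and Section 3 deduces Halpern's theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 FROM ORDERS ON SETS BACK TO ORDERS ON WORLDS

Let $\succeq$ be a preorder (a reflexive and transitive relation) on a set $W$. Write $u\succ v$, and say that $u$ is *above* $v$, if $u\succeq v$ but not $v\succeq u$. The following definitions are those of [Halpern 1996].

**Definition 2.1:** A world *dominates* $V\subseteq W$ if no member of $V$ is above it. For $U,V\subseteq W$, the relation $U\succ^*V$ holds if $U\neq\emptyset$ and above each $v\in V$ there is some $u\in U$ that dominates $V$. ∎

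If $W$ is finite, the words "that dominates $V$" can be dropped. For suppose that each member of $V$ has a member of $U$ above it. Given $v\in V$, choose $u$ maximal among the members of $U$ above $v$. If some $v'\in V$ were above $u$, then a member of $U$ above $v'$ would contradict this choice.

A relation $\rhd$ between sets is *orderly* if $U'\supseteq U\rhd V\supseteq V'$ implies $U'\rhd V'$. It is *qualitative* if

$$A\cup B\rhd C\ \text{ and }\ A\cup C\rhd B\quad\text{imply}\quad A\rhd B\cup C.$$

Soundness rests on the next fact, which is Halpern's. We prove it to keep the paper self-contained.

**Proposition 2.2:** *For every preorder on a finite or infinite set, $\succ^*$ is orderly, irreflexive, and qualitative.*

**Proof:** Orderliness holds because a world that dominates $V$ dominates every subset of $V$. If $U\succ^*U$, then some $u\in U$ dominates $U$, and yet some member of $U$ is above $u$. This is impossible.

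Now let $A\cup B\succ^*C$ and $A\cup C\succ^*B$. Take $v\in B\cup C$; by symmetry, assume $v\in B$. Choose $u\in A\cup C$ above $v$ that dominates $B$.

- If no $c\in C$ satisfies $c\succeq u$, then $u\in A$ and $u$ dominates $B\cup C$.
- If $c\succeq u$ for some $c\in C$, choose $w\in A\cup B$ above $c$ that dominates $C$. Then $w\succ u\succ v$. Since $u$ dominates $B$, no $b\in B$ satisfies $b\succeq w$. So $w\in A$ and $w$ dominates $B\cup C$.

In both cases $v$ has the required witness in $A$. This also shows that $A\ne\emptyset$ when $B\cup C\neq\emptyset$. When $B=C=\emptyset$, the conclusion is the same as the hypotheses. ∎

For the converse, fix a finite set $X$ and a relation $\rhd$ on its subsets. Call $N\subseteq X$ *null* if $N\not\rhd\emptyset$. Assume the following conditions, numbered to match the axioms of Section 3.

**R2.** $\rhd$ is irreflexive.

**R3.** $\rhd$ is qualitative.

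**R4.** If $U\rhd V$, and both $U\setminus U'$ and $V'\setminus V$ are null, then $U'\rhd V'$.

By R2 the empty set is null, so R4 implies that $\rhd$ is orderly.

**Definition 2.3:** A *world* is a pair $(x,S)$, with $x\in X$ and $S\subseteq X$, such that

$$x\notin S,\qquad \{x\}\text{ is not null},\qquad S\not\rhd\{x\}.$$

Let $W$ be the set of worlds, and put $(x,S)\succ(y,T)$ iff $S\supseteq T\cup\{y\}$. For $U\subseteq X$, let $\widehat U=\{(x,S)\in W:x\in U\}$. ∎

The relation $\succ$ is transitive because inclusion is, and irreflexive because $x\notin S$. It is therefore the strict part of its reflexive closure $\succeq$, a partial order on the finite set $W$.

**Lemma 2.4:** *Assume R2–R4. If $U\rhd V$ and $T\not\rhd V$, then there is a world $(x,S)$ with $x\in U$ and $S\supseteq T\cup V$.*

**Proof:** By R3 with $A=T$ and $B=C=V$, we have $T\cup V\not\rhd V$. By orderliness, $T\cup V\cup U\rhd V$. So, adding the elements of $U$ to $T\cup V$ one at a time, we find $S\supseteq T\cup V$ and $x\in U$ such that

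$$S\not\rhd V\qquad\text{and}\qquad S\cup\{x\}\rhd V.$$

Then $x\notin S$, and $\{x\}$ is not null by R4. Suppose that $S\rhd\{x\}$. Since $S=S\cup V$, R3 gives $S\rhd\{x\}\cup V$, and hence $S\rhd V$, a contradiction. Thus $(x,S)$ is a world. ∎

**Theorem 2.5:** *If $X$ is finite and $\rhd$ satisfies R2–R4, then for all $U,V\subseteq X$,*

$$U\rhd V\quad\text{iff}\quad\widehat U\succ^*\widehat V.$$

**Proof:** Suppose that $U\rhd V$. Since $V\not\rhd V$, Lemma 2.4 shows that $\widehat U\ne\emptyset$. If $(y,T)\in\widehat V$, then $U\rhd\{y\}$ and $T\not\rhd\{y\}$, so the lemma gives a member of $\widehat U$ above $(y,T)$. As $W$ is finite, $\widehat U\succ^*\widehat V$.

Conversely, suppose that $\widehat U\succ^*\widehat V$. Since $\widehat U\neq\emptyset$, some $x\in U$ has $\{x\}\rhd\emptyset$, so $U\rhd\emptyset$. By induction, it suffices to show that $U\rhd Z$ implies $U\rhd Z\cup\{y\}$ for $y\in V\setminus Z$. If $\{y\}$ is null, this is R4, so assume that it is not.

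The pair $(y,U\setminus\{y\})$ cannot be a world. It would belong to $\widehat V$, whereas any world $(x,S)$ above it would have $S\supseteq U$, and so $x\notin U$. Therefore $U\setminus\{y\}\rhd\{y\}$. By orderliness, $U\cup Z\rhd\{y\}$ and $U\cup\{y\}\rhd Z$, and R3 gives $U\rhd Z\cup\{y\}$. ∎

This is all that Section 3 needs. The remainder of this section treats Halpern's representation theorem for strict orders [1996, Theorem 2.10(b)], in which the underlying set is prescribed in advance.

Let $\mathcal F$ be a finite algebra of subsets of a nonempty set $\Omega$. Its *atoms* are its minimal nonempty members. Call a relation on $\mathcal F$ *admissible* if it is an orderly, qualitative strict partial order with $U\rhd\emptyset$ for all nonempty $U\in\mathcal F$. The last condition is absent from Halpern's statement, but it has to be assumed: every relation $\succ^*$ satisfies it, while the empty relation satisfies only the other conditions. For $n$ atoms, Halpern requires $2^{n^n}$ points in each atom, and leaves open whether so many are needed.

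**Theorem 2.6:** *Suppose that $\mathcal F$ has $n$ atoms, and let $k=\lfloor (n-1)/2\rfloor$. The following are equivalent.*

*(a) Every atom has at least $\binom{n-1}{k}$ elements.*

*(b) Every admissible relation agrees on $\mathcal F$ with $\succ^*$ for some preorder on $\Omega$.*

**Proof:** Let $X$ be the set of atoms, and identify each subset of $X$ with its union in $\mathcal F$.

Assume (a), and let $\rhd$ be admissible. Only $\emptyset$ is null, so R2–R4 hold. Let $W_0$ consist of those worlds $(x,S)$ in which $S$ is maximal under inclusion for the given $x$. Every world can be enlarged to a member of $W_0$ by enlarging its second component. If $u\succ v$, then every enlargement of $u$ is above $v$. Also, a world above an enlargement of $v$ is above $v$. Hence Theorem 2.5 gives

$$U\rhd V\quad\text{iff}\quad \widehat U\cap W_0\succ^*\widehat V\cap W_0.$$

For fixed $x$, the sets $S$ with $(x,S)\in W_0$ are pairwise incomparable subsets of an $(n-1)$-element set. By Sperner's theorem [1928], such a family has at most $\binom{n-1}{k}$ members. The family is nonempty, because $(x,\emptyset)$ is a world: $\emptyset\rhd\{x\}$ would imply $\{x\}\rhd\{x\}$.

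We can therefore choose $f:\Omega\to W_0$ mapping each atom $x$ *onto* the set of members of $W_0$ with first component $x$. Put $u\succeq v$ iff $f(u)\succeq f(v)$. Then $u\succ v$ iff $f(u)\succ f(v)$, and $f$ maps each $U\in\mathcal F$ onto $\widehat U\cap W_0$. By Definition 2.1, $U\succ^*V$ iff $f(U)\succ^*f(V)$, that is, iff $U\rhd V$.

Now suppose that an atom $a$ has fewer than $\binom{n-1}{k}$ elements. Then $k\ge1$. For $U,V\subseteq X$, put $U\rhd V$ iff

$$(U\ne\emptyset\text{ and }V=\emptyset)\quad\text{or}\quad(|U\setminus\{a\}|>k\text{ and }V=\{a\}).$$

This relation is orderly and irreflexive. It is transitive, since $U\rhd V\rhd Z$ forces $U\neq\emptyset$ and $Z=\emptyset$. It is qualitative, since the two hypotheses of that property imply either $B=C=\emptyset$, or $B\cup C=\{a\}$ and $|A\setminus\{a\}|>k$. So it is admissible.

Suppose that it agrees with some $\succ^*$. Each $k$-element set $S\subseteq X\setminus\{a\}$ is nonempty and satisfies $S\not\rhd\{a\}$. So there is a point $v_S\in a$ such that no point of $\bigcup S$ both lies above $v_S$ and dominates $a$. For distinct such sets we have $S\cup S'\rhd\{a\}$, and hence $v_S\ne v_{S'}$. Thus $a$ has at least $\binom{n-1}{k}$ elements, a contradiction. ∎

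## 3 THE LOGIC OF RELATIVE LIKELIHOOD

Fix a set $\Phi$ of primitive propositions. The formulas of $\mathcal L$ are the Boolean combinations of expressions $\varphi\gg\psi$, where $\varphi$ and $\psi$ are propositional formulas built from $\Phi$, *true*, and *false*.

A *preferential structure* $M=(W,\succeq,\pi)$ consists of a set $W$, a preorder on it, and a truth assignment $\pi(w)$ for each $w\in W$. Let $[\![\varphi]\!]_M$ be the set of worlds satisfying $\varphi$. Then $M\models\varphi\gg\psi$ means that $[\![\varphi]\!]_M\succ^*[\![\psi]\!]_M$, and the Boolean connectives are classical. The formula $K\varphi$ abbreviates $\neg(\neg\varphi\gg\mathit{false})$, and holds exactly when $[\![\varphi]\!]_M=W$.

Halpern's system AX is given below, with Gen in the form made explicit in [Halpern 1997].

**L1.** All instances in $\mathcal L$ of propositional tautologies

**L2.** $\neg(\varphi\gg\varphi)$

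**L3.** $((\varphi_1\vee\varphi_2\gg\varphi_3)\wedge(\varphi_1\vee\varphi_3\gg\varphi_2))\Rightarrow(\varphi_1\gg\varphi_2\vee\varphi_3)$

**L4.** $(K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi))\Rightarrow(\varphi'\gg\psi')$

**Gen.** $K\varphi$, whenever $\varphi$ is a propositional tautology

**MP.** Modus ponens

Like Halpern's, our definition of a structure does not require $W\neq\emptyset$. The theorem depends on this, as we explain after the proof.

**Theorem 3.1** [Halpern 1996, Theorem 3.1]**:** *A formula of $\mathcal L$ is provable in AX iff it holds in all preferential structures.*

**Proof:** Proposition 2.2 shows that L2 and L3 are valid. It also gives L4, since $K(\varphi\Rightarrow\varphi')$ says that $[\![\varphi]\!]_M\subseteq[\![\varphi']\!]_M$. L1 and Gen are valid, and MP preserves validity. So AX is sound.

Suppose that $\theta$ is not provable. Using L1 and MP as usual, extend $\{\neg\theta\}$ to a maximal consistent set $\Gamma\subseteq\mathcal L$. Let $\Phi_0$ be the finite set of primitive propositions in $\theta$, and let $X$ be the set of truth assignments to $\Phi_0$. For a propositional formula $\varphi$ over $\Phi_0$, let $[\varphi]\subseteq X$ be its set of satisfying assignments. Every subset of $X$ has this form. Define

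$$[\varphi]\rhd[\psi]\quad\text{iff}\quad(\varphi\gg\psi)\in\Gamma.$$

By Gen and L4, this does not depend on the choice of $\varphi$ and $\psi$. L2 gives R2, and L3 gives R3. By the definition of $K$, we have $K(\varphi\Rightarrow\varphi')\in\Gamma$ iff $[\varphi]\setminus[\varphi']$ is null. So L4 gives R4.

Take $(W,\succeq)$ from Definition 2.3, and let $\pi(x,S)$ be $x$, extended arbitrarily to $\Phi$. In $M=(W,\succeq,\pi)$ we have $[\![\varphi]\!]_M=\widehat{[\varphi]}$. By Theorem 2.5,

$$M\models\varphi\gg\psi\quad\text{iff}\quad(\varphi\gg\psi)\in\Gamma$$

for all $\varphi,\psi$ over $\Phi_0$. Since $\Gamma$ is maximal consistent, the equivalence extends to Boolean combinations. Hence $M\models\neg\theta$. ∎

The formula $\mathit{true}\gg\mathit{false}$ holds in exactly the nonempty structures, so by soundness AX does not prove it. If the empty structure is excluded, this formula must be added as an axiom. The same proof then applies, since $X\rhd\emptyset$ makes $W$ nonempty. Under either convention, the countermodel is finite and its order is antisymmetric.

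## 4 RELATED WORK

Earlier constructions come from two sources: conditional and nonmonotonic logic, and the theory of choice functions.

On the logical side, the lifting goes back to Lewis [1973], and the qualitative property was isolated by Friedman and Halpern [2001]. Theorem 3.1, and the plan of reducing it to a finite representation problem, are due to Halpern [1996, 1997]. The relation in our lower bound generalizes his example with three atoms. Completeness over partial orders for the conditional language was proved by Burgess [1981] and Veltman [1985].

The idea of indexing copies of an assignment by propositions appears in [Kraus, Lehmann, and Magidor 1990]. Writing $\to$ for the default conditional, their states are pairs $(m,\alpha)$ in which $m$ satisfies all the default consequences of $\alpha$. The state $(m,\alpha)$ is preferred to $(m',\beta)$ when $\alpha\vee\beta\to\alpha$ holds and $m$ falsifies $\beta$. Showing that this is transitive already takes derived rules and preparatory lemmas, and applying the result to AX also takes a translation between $\to$ and $\gg$. Definition 2.3 needs neither. Their theorem does cover infinite languages directly, which is more than Theorem 3.1 requires.

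A choice function $c$ is *path independent* if $c(A\cup B)=c(c(A)\cup B)$. On finite sets, such functions are unions of the choice functions of linear orders [Aizerman and Malishevski 1981], and they correspond to convex geometries [Koshevoy 1999]. Marti [2020] uses convex geometries as a semantics for conditional logic, and Beklemishev [2026] announces completeness results for modal logics of path-independent choice. The exchange step in Lemma 2.4 is a form of the anti-exchange property of convex geometries [Edelman and Jamison 1985].

The closest construction, and the simplest earlier one that we know, is that of Danilov and Koshevoy [2005, Section 7]. They represent a path-independent choice function by its *pieces*, ordered by inclusion, where a piece of $x$ is a maximal convex set omitting $x$. A proof of Theorem 2.5 along their lines has four steps:

1. Derive a path-independent choice function from R2–R4, and show that it determines $\rhd$.
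2. Pass from that function to a convex geometry.
3. Show that adding $x$ to a piece of $x$ gives a convex set, so that each piece belongs to a unique point.
4. Verify the representation.

Lemma 2.4 and Theorem 2.5 correspond to the fourth step. The first three disappear because $S$ need not be convex or maximal, the point $x$ is recorded in the world, and the condition $y\in S$ is built into the order. Maximality matters only when worlds are counted. Indeed, the set $W_0$ in Theorem 2.6 is their set of pieces in different notation, so the upper bound there amounts to their construction combined with Sperner's theorem. They also prove that the pieces give a representation of minimum total size.

## 5 CONCLUSION

The completeness of AX follows from one explicit model and one exchange lemma, with no outside result beyond classical propositional logic. The simplification comes from admitting every pair $(x,S)$ that records a failed comparison, including the redundant ones. Set inclusion then supplies the order, and axiom L3 supplies the worlds needed to witness the comparisons that hold.
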